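\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\Online}{\textbf{Online}}
\newcommand{\OPT}{\textbf{OPT}}

\begin{document}

\title{A Counting Proof of the Competitive Ratio of Dynamic Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the online replication of a data object among servers that have individual storage cost rates and a common transfer cost. Zuo, Tang, Lee and Cai gave an algorithm for this problem with a tight competitive ratio of $\max\{2,\min\{\gamma,3\}\}$, where $\gamma$ is the largest storage cost rate divided by the smallest. Their proof is an induction over the requests, with a case analysis of optimal offline strategies. We prove the same theorem, for the same algorithm and cost accounting, by two short counting arguments. The proof needs no induction and no structural property of optimal strategies.
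\end{abstract}

\section{Introduction}

A distributed system that holds a data object pays for each copy as long as the copy is stored. It also pays for a transfer whenever the object is requested at a server without a copy. Each server on its own thus faces a ski-rental problem \cite{karlin}: keep paying for storage, or drop the copy and risk a transfer. The servers cannot decide independently, however, because the last copy must never be dropped.

Zuo, Tang, Lee and Cai \cite{ztlc} designed an online algorithm for servers with different storage cost rates and a common transfer cost. Their main theorem is that its competitive ratio is $\max\{2,\min\{\gamma,3\}\}$, where $\gamma$ is the ratio of the largest rate to the smallest. To prove it, they sort the requests into six types according to the online algorithm. They then bring an optimal offline strategy into a normal form by exchange arguments, sort the requests into four further types according to that strategy, and carry out an induction with one case for each offline type. In this paper, we show that it is enough to compare both costs with a single quantity that can be read off the request sequence.

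\medskip
\noindent\textbf{Related work.}
Veeravalli \cite{veeravalli} modeled the caching and migration of shared data among servers. For identical storage cost rates, Bar-Yehuda \emph{et al.} \cite{baryehuda} obtained a logarithmic competitive ratio in general networks, and Wang \emph{et al.} \cite{wang19} obtained a ratio of $3$ when transfer costs are uniform. Wang \emph{et al.} \cite{wang21,wang23} later claimed a ratio of $2$ for distinct rates. Zuo \emph{et al.} \cite{ztlc} refuted this claim and showed that no deterministic algorithm is $2$-competitive in general. Those two results are independent of their main theorem, and we do not revisit them. Zuo, Tang and Lee studied randomized storage periods \cite{ztl-random} and the use of predictions \cite{ztl-pred}.

The only earlier proof of the main theorem that we know of is the one in \cite{ztlc}. We take from that paper the algorithm, the distinction between regular and special copies, and the tight examples. Our lower bound on the offline cost has two precedents for identical rates, which we credit from memory and do not use in the proof. Wang \emph{et al.} \cite{wang19} bound the cost of each request by the cheaper of a transfer and storage since the preceding local request. Zuo, Tang and Lee \cite{ztl-pred} add to this the storage needed in long periods without requests, and use the total to monitor their algorithm at run time. For identical rates, Proposition~\ref{prop:offline} below is that bound.

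Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound on the offline cost for arbitrary positive storage cost rates and a common transfer cost, by counting the copies of any feasible strategy (Section~\ref{sec:analysis}).
\item We show that the online cost, counted as in \cite{ztlc}, is at most $\max\{2,\min\{\gamma,3\}\}$ times this very bound (Section~\ref{sec:analysis}). This gives their theorem with no additive constant. For completeness, we also verify tightness for two or more servers (Section~\ref{sec:tight}) and treat time horizons that extend past the final request (Appendix~\ref{app:horizon}).
\end{enumerate}

\section{Problem Definition}
\label{sec:definition}

There are $n$ servers $s_1,\dots,s_n$. Storing a copy of the object in $s_i$ costs $\mu(s_i)$ per time unit, where $0<\mu(s_1)\le\dots\le\mu(s_n)$. A transfer between any two servers costs $\lambda>0$. We write
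\[
\gamma=\frac{\mu(s_n)}{\mu(s_1)},\qquad \rho=\max\{2,\min\{\gamma,3\}\}.
\]

At time $0$, the only copy is in a given server $s_g$. Requests $r_1,\dots,r_m$ arrive at times $0\le t_1<\dots<t_m$. The server of $r_j$ is denoted by $s[r_j]$, and its storage cost rate by $\mu[r_j]$. As in \cite{ztlc}, a dummy request $r_0$ is placed at $s_g$ at time $t_0=0$.

In a \emph{replication strategy}, each copy occupies one server during a closed time interval. The interval is a single instant if the object is fetched for a request and discarded at once. Every copy except the initial one is created by a transfer from a server holding a copy. A strategy is \emph{feasible} if each request finds a copy in its own server, possibly one just transferred there, and some copy exists at every time in $[0,t_m]$. Its cost is the sum of its storage and transfer costs, and $\OPT$ denotes the optimal cost of a feasible strategy. An online algorithm must act without knowing future requests. It is \emph{$c$-competitive} if its cost is at most $c\cdot\OPT$ on every instance.

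\section{The Online Algorithm and Its Analysis}

\subsection{The Algorithm of Zuo \textit{et al.}}
\label{sec:algorithm}

Algorithm~1 of \cite{ztlc} consists of three rules.
\begin{itemize}
\item When $r_j$ arrives ($j\ge 0$), server $s[r_j]$ fetches the object from any holder if it has no copy. It then keeps the \emph{regular copy of $r_j$} until time $t_j+\lambda/\mu[r_j]$. If another request arrives at this server by then, the regular copy is \emph{renewed}: it ends, and the regular copy of the new request begins. Otherwise, it \emph{expires}.
\item An expiring copy is dropped if another copy exists. If not, it becomes a \emph{special copy}. The special copy stays in its server if the rate there is at most $3\cdot\mu(s_1)$, and otherwise is \emph{relocated} to $s_1$ by a transfer.
\item A special copy is kept until the next request in the system. If that request is local, the copy becomes its regular copy. Otherwise, the copy is dropped right after the transfer that serves the request.
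\end{itemize}
A request is handled before any expiration at the same instant, and simultaneous expirations are handled one by one.

Since the algorithm never learns that $r_m$ is the final request, it keeps a copy forever. We adopt the accounting of \cite[Section 5.2]{ztlc}. The online cost, denoted by $\Online$, includes everything except the regular copy of $r_m$ and the final special copy (with its relocation, if any). In particular, the regular copies of $r_0,\dots,r_{m-1}$ are paid in full even if they last beyond $t_m$.

\subsection{Preliminaries: Regular Copies and Gaps}

Let $I_j$ be the storage period of the regular copy of $r_j$. It starts at $t_j$ and ends at $t_j+\lambda/\mu[r_j]$ or at the next request at $s[r_j]$, whichever comes first. Hence, the periods belonging to one server do not overlap, except at endpoints. The cost $c_j=\mu[r_j]\cdot|I_j|$ of this copy is at most $\lambda$, and it equals $\lambda$ if the copy expires.

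We call the parts of $[0,t_m]$ that lie in no $I_j$ the \emph{gaps}. The analysis uses two quantities:
\[
S=\sum_{j=0}^{m-1}c_j,\qquad G=\text{the total length of the gaps}.
\]

\subsection{Competitive Analysis by Counting}
\label{sec:analysis}

We first show that no strategy can pay less than the cost of the regular copies plus the cost of bridging the gaps at the lowest rate.

\begin{Proposition}
\label{prop:offline}
Every feasible strategy costs at least $S+\mu(s_1)\cdot G$.
\end{Proposition}

\begin{proof}
Suppose the strategy makes $K$ transfers, so that it has $K+1$ copies. Assign each of $r_0,\dots,r_m$ to a copy that serves it. Call a request \emph{last} if no later request is assigned to the same copy. At most $K+1$ requests are last, and $r_m$ is one of them. Thus, the last requests contribute at most $K\lambda$ to $S$, and $K\lambda$ is the transfer cost of the strategy.

If $r_j$ is not last, its copy remains in $s[r_j]$ until a later request at that server, and hence throughout $I_j$. So the strategy pays $c_j$ for storage in $s[r_j]$ during $I_j$. No storage is counted twice, because the periods belonging to one server do not overlap. This accounts for the rest of $S$.

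Finally, the strategy holds some copy throughout the gaps. They lie outside every $I_j$, so this costs at least a further $\mu(s_1)\cdot G$.
\end{proof}

Next, we bound the online cost by $\rho$ times the same quantity.

\begin{Proposition}
\label{prop:online}
It holds that $\Online\le\rho\cdot\big(S+\mu(s_1)\cdot G\big)$.
\end{Proposition}

\begin{proof}
Suppose $N$ of the regular copies of $r_0,\dots,r_{m-1}$ expire. Each of these costs $\lambda$, so $N\lambda\le S$. The other $m-N$ are renewed by $m-N$ distinct requests, which need no transfer. Therefore, at most $N$ transfers are made to serve $r_1,\dots,r_m$.

Each relocation counted in $\Online$ takes place when one of the same $N$ copies expires. Relocations are possible only if $\gamma>3$, in which case $\rho=3$. Since $\rho\ge2$ in any case, there are at most $(\rho-1)N$ transfers altogether. The regular copies and the transfers thus cost at most $S+(\rho-1)N\lambda\le\rho S$.

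A special copy is the only copy in the system, so the special copies counted in $\Online$ are stored only during the gaps, one at a time. Their rates are at most $\min\{\gamma,3\}\cdot\mu(s_1)$, so they cost at most $\rho\cdot\mu(s_1)\cdot G$.
\end{proof}

Together, the two propositions prove the main theorem of \cite{ztlc}.

\begin{Theorem}
\label{thm:main}
For every instance of the problem in Section~\ref{sec:definition}, the online cost defined in Section~\ref{sec:algorithm} satisfies
\[
\Online\le\max\{2,\min\{\gamma,3\}\}\cdot\OPT.
\]
\end{Theorem}

\subsection{Tight Examples}
\label{sec:tight}

The examples of \cite{ztlc} show that the factor $\rho$ cannot be lowered for any set of $n\ge2$ servers. We restate them, with the first two merged. Choose units so that $\lambda=\mu(s_1)=1$ and $\mu(s_n)=\gamma$, and let $0<\epsilon<1/\gamma$.

Suppose $\gamma\le3$. The object starts in $s_1$. Request $r_1$ arrives at $s_n$ at time $1-1/\gamma+\epsilon$, and $r_2$ arrives at $s_1$ at time $1+\epsilon+\tau$, where $\tau\ge0$. The algorithm drops the copy in $s_1$ at time $1$. It pays for two full regular copies, two transfers, and $\tau$ time units of a special copy in $s_n$, so $\Online=4+\gamma\tau$. Keeping a copy in $s_1$ and serving $r_1$ by a transfer costs $2+\epsilon+\tau$. The ratio of these costs tends to $2$ when $\tau=0$ and $\epsilon\to0$, and it tends to $\gamma$ when $\tau\to\infty$.

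Suppose $\gamma>3$. The object starts in $s_n$, and a single request arrives there at time $1/\gamma+\epsilon$. The algorithm pays for a full regular copy, a relocation, $\epsilon$ time units of storage in $s_1$, and a transfer back, so $\Online=3+\epsilon$. Leaving the copy in $s_n$ costs $1+\gamma\epsilon$. The ratio tends to $3$ as $\epsilon\to0$.

\section{Concluding Remarks}

We have shown that the competitive ratio of the algorithm of Zuo \emph{et al.} follows from comparing both the online and the offline cost with $S+\mu(s_1)\cdot G$. The comparison also explains the form of the ratio. An expired regular copy accounts for its own storage and one transfer, which gives the $2$. It may also account for a relocation, which gives the $3$. Bridging the gaps gives the term $\min\{\gamma,3\}$. Our analysis does not address the question, raised in \cite{ztlc}, of the best ratio that a deterministic algorithm can achieve.

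\appendix

\section{Longer Time Horizons}
\label{app:horizon}

Zuo \emph{et al.} \cite[Appendix A]{ztlc} remark that their ratio also holds when time continues after $r_m$. Their device of appending a request gives the following form of that remark, in which no online cost before the horizon is left out.

\begin{Proposition}
For every $T>t_m$, the total cost incurred by the algorithm before time $T$ is at most $\rho$ times the cost of any feasible strategy that keeps at least one copy throughout $[0,T]$.
\end{Proposition}

\begin{proof}
Append a request at time $T$ at a server where the strategy then holds a copy. The strategy serves the extended sequence at no extra cost. The algorithm is online, so its actions before $T$ do not change. On the extended sequence, every cost omitted from $\Online$ arises at or after $T$. The claim follows by applying Theorem~\ref{thm:main} to that sequence.
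\end{proof}

\end{document}
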